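# The synchronization time of the stochastic gradient Hamiltonian Monte Carlo algorithm with discontinuous stochastic gradient, with applications to quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the stochastic gradient Hamiltonian Monte Carlo (SGHMC) algorithm remembers a small perturbation, such as one replaced data point, when its stochastic gradient is continuous only in average. We consider two runs with common data and Gaussian noise near a nondegenerate minimizer of a regularized piecewise linear loss on $\mathbb R^d$, in the limit of small step size and low temperature. For small friction $\gamma$, their mean difference decays in time of order $\gamma^{-1}$. We prove that the runs nevertheless stay apart for an asymptotically exponential time of exact order $\gamma^{-(4d+1)}$, whatever the fixed batch size. In dimension one we identify the constant. The results apply to quantile estimation and quantile regression.

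## 1. Introduction

Consider the stochastic optimization problem
$$\text{minimize}\quad \mathbb R^d\ni\theta\mapsto u(\theta):=\mathbb E[U(\theta,X)],$$
and let $H(\theta,X)$ be an unbiased estimator of $h:=\nabla u$. The SGHMC algorithm [2] with step size $\eta$, friction $\gamma$, inverse temperature $\beta\in(0,\infty]$ and batch size $b$ is
$$
\begin{aligned}
V_{n+1}&=V_n-\eta\Big[\gamma V_n+\frac1b\sum_{i=1}^bH(\theta_n,X_{n+1,i})\Big]+\sqrt{2\gamma\eta\beta^{-1}}\,\xi_{n+1},\\
\theta_{n+1}&=\theta_n+\eta V_n.
\end{aligned}\tag{1}
$$
Here the $X_{n,i}$ are copies of $X$, the $\xi_n$ are standard Gaussian vectors, and all are independent. The case $\beta=\infty$ is stochastic gradient descent (SGD) with momentum.

Liang, Neufeld and Zhang [1] analyzed (1) for discontinuous $H$ under the *continuity in average* condition
$$\mathbb E|H(\theta,X)-H(\theta',X)|\le L|\theta-\theta'|.\tag{2}$$
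They recovered the Wasserstein rates previously known for Lipschitz stochastic gradients. This leaves a question about trajectories. If two runs share their data and noise and start close together, how long do they take to merge? The answer governs synchronous coupling arguments and the influence of a single observation on the output.

We answer this question for a class of losses containing the quantile estimation example of [1]. Let $\eta\to0$ and $\beta\to\infty$, and take $\gamma$ small and, for simplicity, $b=1$. A perturbation much smaller than $\eta\gamma$ is forgotten on the usual scale of $\eta^{-1}\gamma^{-1}$ iterations. A perturbation of order $\eta$, such as one replaced observation, is amplified to order $\eta/\gamma$ and persists for a number of iterations of order
$$\eta^{-1}\gamma^{-(4d+1)}.$$
This happens even when every sample loss is strongly convex.

We use the following notation. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $a_+:=\max\{a,0\}$. Points of $\mathbb R^{2d}$ are written $\zeta=(x,w)$. We put $\check\zeta:=(x,-w)$, $\check\varphi(\zeta):=\varphi(\check\zeta)$ and $\iota w:=(0,w)$. For finite measures, $\mu(\varphi):=\int\varphi\,\mathrm d\mu$, $|\mu|$ is the total mass, and $\|\mu-\mu'\|_{\rm TV}:=\sup_E|\mu(E)-\mu'(E)|$. Positive constants $c,C$ may change from line to line and depend only on the model of Section 2. Further dependence is shown by subscripts.

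## 2. Setting and Assumptions

### 2.1. Setting

Let $X=(Y,Z,S,W)$ take values in $\mathbb R\times\mathbb R^d\times\{-1,1\}\times\mathbb R^d$. Up to a term independent of $\theta$, the loss is
$$U(\theta,X)=\tfrac12\langle\theta,A\theta\rangle+\langle W,\theta\rangle+S\,(\langle Z,\theta\rangle-Y)_+ .$$
Its stochastic gradient is $H=F+G$, where
$$F(\theta,X):=A\theta,\qquad G(\theta,X):=W+SZ\,\mathbf 1_{\{Y<\langle Z,\theta\rangle\}}.$$

Let $(\theta_n,V_n)$ and $(\theta_n',V_n')$ solve (1) with the same data and Gaussian vectors, and set
$$D_n^\eta:=\frac b\eta\,(\theta_n-\theta_n',\,V_n-V_n').$$
A sample used in iteration $n+1$ *splits* the runs if $G$ takes different values on it at $\theta_n$ and $\theta_n'$. Let $N\in\mathbb N_0\cup\{\infty\}$ be the last iteration containing a split, with $N=0$ if there is none. After iteration $N$ the difference follows a deterministic linear recursion, which is stable for small $\eta$. We call $\eta N$ the *synchronization time*.

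### 2.2. Assumptions

**Assumption 1.** The matrix $A$ is symmetric positive definite. For some $K\ge1$, we have $|W|\le K$ and $K^{-1}\le|Z|\le K$.

**Assumption 2.** Given $(Z,S)$, the variable $Y$ has a continuous density $f(\cdot\,|Z,S)\le K$.

**Remark 2.1.** A sample splits $\theta$ and $\theta'$ with probability at most $K^2|\theta-\theta'|$, so (2) holds. Moreover, $u\in C^2$ and $\nabla^2u(\theta)=A+\mathbb E[f(\langle Z,\theta\rangle|Z,S)\,SZZ^\top]$. The function $u$ need not be convex.

**Assumption 3.** There is $\theta^*$ with $h(\theta^*)=0$ for which $B:=\nabla^2u(\theta^*)$ is positive definite.

**Assumption 4.** With $f_*:=f(\langle Z,\theta^*\rangle|Z,S)$, the matrix $\Sigma(x):=\mathbb E[f_*|\langle Z,x\rangle|ZZ^\top]$ is positive definite for every $x\neq0$.

**Remark 2.2.** Put $r(x):=\mathbb E[f_*|\langle Z,x\rangle|]$. Both $r$ and $\Sigma$ are Lipschitz. By homogeneity,
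$$c|x|\le r(x)\le C|x|,\qquad c|x|I_d\preceq\Sigma(x)\preceq C|x|I_d.$$
For $d=1$, Assumption 4 only says that $\mathbb E f_*>0$.

## 3. Main results and overview

For fixed $\gamma$, $b$ and $\zeta\in\mathbb R^{2d}$, we write $\operatorname{Lim}_\zeta$ for the limit along any sequence of parameters and deterministic initial values with
$$\eta\to0,\qquad\beta\to\infty,\qquad(\theta_0,V_0)\to(\theta^*,0),\qquad D_0^\eta\to\zeta.\tag{3}$$
The corresponding upper limit is $\overline{\operatorname{Lim}}_\zeta$. No relation between $\eta$ and $\beta$ is required.

**Theorem 3.1.** *Let Assumptions 1–4 hold. There are numbers $\kappa_\gamma\in[c,C]$, independent of $b$, such that*
$$t_\gamma:=\frac1{\kappa_\gamma\,\gamma^{4d+1}}$$
*has the following property. Suppose that $|\zeta_\gamma|/\gamma\to\infty$ and $\gamma|\zeta_\gamma|$ stays bounded as $\gamma\to0$. Then, for all $s>0$ and $R\ge1$,*
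$$\lim_{\gamma\to0}\operatorname{Lim}_{\zeta_\gamma}\mathbb P(\eta N>st_\gamma)=e^{-s},\tag{4}$$
$$\limsup_{\gamma\to0}\overline{\operatorname{Lim}}_{\zeta_\gamma}\mathbb P\Big(\eta N>st_\gamma,\ \gamma\big|D^\eta_{\lfloor st_\gamma/\eta\rfloor}\big|\notin[R^{-1},R]\Big)\le CR^{-2}.\tag{5}$$
*If instead $|\zeta_\gamma|/\gamma\to0$, then $\lim_{\gamma\to0}\operatorname{Lim}_{\zeta_\gamma}\mathbb P(N=0)=1$.*

In dimension one the constant is explicit.

**Theorem 3.2.** *Let Assumptions 1–4 hold with $d=1$. Then*
$$\lim_{\gamma\to0}\kappa_\gamma=\frac{9\pi^4}{64}\,\frac{A^{1/2}B^{3/2}}{\big(\mathbb E[f_*|Z|]\;\mathbb E[f_*|Z|^3]\big)^2}.$$

Theorem 3.1 also bounds the rate in any contraction estimate for the synchronous coupling, whatever its prefactor.

**Corollary 3.3.** *Let Assumptions 1–4 hold and let $p>0$. Suppose that for each small $\gamma$ there are $C_\gamma,c_\gamma>0$ such that*
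$$\mathbb E|D_n^\eta|^p\le C_\gamma e^{-c_\gamma\eta n}|D_0^\eta|^p$$
*for all $n$, all small $\eta$, all large $\beta$, and all initial values near $(\theta^*,0)$. Then $c_\gamma\le(1+o(1))\kappa_\gamma\gamma^{4d+1}$ as $\gamma\to0$.*

The exponent has a heuristic explanation. Splits occur at a rate of order $|D^\eta|$ and inject energy into the difference. Friction balances this at $|D^\eta|\approx\gamma^{-1}$, so the difference spreads over a phase-space volume of order $\gamma^{-2d}$. Splitting stops only in a region of radius of order $\gamma$, whose volume is of order $\gamma^{2d}$. The kicks caused by splits preserve phase-space volume, so mass accumulates in that region only through friction, at a rate of order $\gamma$. The resulting absorption rate is $\gamma^{2d}\cdot\gamma^{2d}\cdot\gamma$.

### 3.1. Related papers and discussion

Conditions of type (2) appear in [3] and are used for SGHMC in [1, 4]. The results of [1, 4] concern the law of one run. Ours concern the joint behavior of two runs and do not imply slow convergence in law.

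Leimkuhler, Paulin and Whalley [5] prove contraction of synchronous couplings for stochastic gradient kinetic Langevin schemes. They assume strong convexity, sufficiently large friction, and control of the Jacobian of the stochastic gradient. In their setting the loss of contraction caused by gradient noise vanishes with the step size. See also [6] for momentum SGD as a nonlinear autoregression.

The slowdown found here survives the limit $\eta\to0$ and is caused by the discontinuity. Indeed, the estimator $h(\theta)+H(\theta^*,X)$ has the same mean as $H$ and the same noise at $\theta^*$. With this estimator, the limiting difference solves $\ddot x+\gamma\dot x+Bx=0$, which decays at rate $\gamma/2$ for small $\gamma$.

Runs that differ in one observation are central to algorithmic stability [7]. Bassily, Feldman, Guzmán and Talwar [8] showed, through worst-case examples in high dimension, that nonsmoothness degrades the stability of SGD. Our result is a limit law for each fixed model in fixed dimension.

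Two lines of work are closest in mechanism. Zhao et al. [9] study rare disagreements between ReLU gates under SGD with weight decay. Their Poisson count of disagreements, governed by batch size times separation over step size, is the analogue of the function $Q$ below. Long transients in linearly stable discontinuous systems are also known in physics as *stable chaos*, studied largely by simulation [10, 11]. To our knowledge, neither the exponent $4d+1$ nor the limit law (4) has appeared before.

The proofs adapt several established ideas: coupling with a control of small relative entropy [12], smoothing by random jump times [13], an iteration of Lasota–Yorke type [14], and Harris' theorem [15]. The quadratic Lyapunov function is of the kind used in [1].

Our limits are iterated, and we do not quantify how small $\eta$ and $\beta^{-1}$ must be in terms of $\gamma$. For $d\ge2$ we do not prove that $\kappa_\gamma$ converges. The neural network examples of [1] are outside our setting.

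## 4. Applications

### 4.1. Quantile estimation with $L^2$-regularization

Let $q\in(0,1)$, $\lambda_r>0$ and $l_q(s):=(q-\mathbf 1_{\{s<0\}})s$. As in [1, Section 4.1], consider $u(\theta)=\mathbb E[l_q(Y-\theta)]+\lambda_r\theta^2$, with minimizer $\theta^*$ and
$$H(\theta,Y)=2\lambda_r\theta-q+\mathbf 1_{\{Y<\theta\}}.$$

**Proposition 4.1.** *Let $Y$ be integrable, with a bounded continuous density whose value $f_*$ at $\theta^*$ is positive. Put $p_*:=\mathbb P(Y<\theta^*)$. Start both runs at the same point, and replace one sample in the first batch of one run by an independent copy. Then, for $s>0$,*
$$\lim_{\gamma\to0}\operatorname{Lim}_0\mathbb P(\gamma^5\eta N>s)=2p_*(1-p_*)\exp\Big(-\frac{9\pi^4(2\lambda_r)^{1/2}(2\lambda_r+f_*)^{3/2}}{64f_*^4}\,s\Big).$$

*Proof.* The assumptions hold with $Z=S=1$, $W=-q$, $A=2\lambda_r$ and $B=2\lambda_r+f_*$. With limiting probability $2p_*(1-p_*)$ we have $D^\eta_1=(0,\pm1)$. Otherwise the runs coincide. Apply Theorems 3.1 and 3.2 conditionally on the first iteration. ∎

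Momentum is needed for the amplification in this example. For the overdamped algorithm (SGLD) with $b=1$ and $2\lambda_r\eta\le1$, a difference $\delta$ is mapped to $(1-2\lambda_r\eta)\delta$ or to $(1-2\lambda_r\eta)\delta-\eta\operatorname{sign}\delta$. Hence the bound $|\delta|\le\eta$ is preserved forever.

### 4.2. Quantile regression

Let $u(\theta)=\mathbb E[l_q(Y-\langle Z,\theta\rangle)]+\lambda_r|\theta|^2$ with $Y$ integrable and $Z=(1,\tilde Z)$. Suppose that $\tilde Z$ is bounded and has a Lebesgue density on $\mathbb R^{d-1}$, and that the conditional density of $Y$ is positive, continuous and uniformly bounded. Assumptions 1–3 hold with $S=1$, $W=-qZ$ and $A=2\lambda_rI_d$. Assumption 4 holds because $Z$ gives no mass to hyperplanes through the origin. Thus each additional covariate multiplies the order of the synchronization time by $\gamma^{-4}$.

## 5. Proof of Main Theorems

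From now on $\gamma\le1/4$ is small enough in terms of all parameters fixed in the statement at hand. Except in Appendix A, $o(1)$ refers to $\gamma\to0$.

### 5.1. Introduction of auxiliary processes

Define a finite measure $\nu$ on marks $(z,j)\in\mathbb R^d\times\mathbb R^d$ by
$$\nu(\varphi):=\mathbb E\big[f_*\big(\varphi(Z,SZ)+\varphi(-Z,-SZ)\big)\big].$$
Then $K^{-1}\le|j|\le K$, and
$$\int\langle z,x\rangle_+\mathrm d\nu=r(x),\qquad\int j\langle z,x\rangle_+\mathrm d\nu=(B-A)x,\qquad\int jj^\top\langle z,x\rangle_+\mathrm d\nu=\Sigma(x).$$
For $g\in\mathbb R$, set
$$\mathbf A_g\zeta:=(w,-Ax-gw),\qquad\mathcal K\varphi(\zeta):=\int\langle z,x\rangle_+\varphi(x,w-j)\,\mathrm d\nu .$$
Let $D_t=(x_t,w_t)$ be the Markov process with generator
$$\mathcal L_g\varphi:=\langle\mathbf A_g\zeta,\nabla\varphi\rangle+\mathcal K\varphi-r(x)\varphi$$
and semigroup $P^g_t$. We write $P_t:=P_t^{\gamma}$ and $\hat P_t:=P_t^{-\gamma}$, and call the second process *reversed*.

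We construct $D$ from a Poisson measure $\Pi$ with intensity $\mathrm dt\,\mathrm d\nu\,\mathrm d\lambda$, $\lambda>0$. A point $(t,z,j,\lambda)$ is *accepted*, and $w$ jumps by $-j$, if $\lambda\le\langle z,x_t\rangle_+$.

For a deterministic $\ell$ with $|\ell_t|\le1/(2K)$, the *controlled* process uses the threshold $\langle z,x_t\rangle_+(1-\langle\ell_t,j\rangle)$ instead. With $\mathbf B\zeta:=(w,-Bx)$, compensating the jumps gives
$$\mathrm dD_t=\big[\mathbf BD_t+\iota(\Sigma(x_t)\ell_t-gw_t)\big]\mathrm dt+\iota\,\mathrm dM_t,\qquad\operatorname{tr}\mathrm d\langle M\rangle_t\le C|x_t|\,\mathrm dt.\tag{6}$$

For $g=\gamma$ and $\ell=0$, let $\tau$ be the time of the last jump, with $\tau=0$ if there is none. Put
$$Q(\zeta):=\mathbb P_\zeta(\tau=0).$$

**Proposition 5.1.** *Under (3), for each $t\ge0$, the pair $(\eta N,D^\eta_{\lfloor t/\eta\rfloor})$ converges in law to $(\tau,D_t)$ under $\mathbb P_\zeta$. Moreover, $\mathbb P(N=0)\to Q(\zeta)$.*

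*Proof.* See Appendix A.

### 5.2. Preliminary estimates

We use the norms
$$\|\zeta\|^2:=\langle x,Bx\rangle+|w|^2,\qquad\|\zeta\|_A^2:=\langle x,Ax\rangle+|w|^2,$$
which are preserved by $e^{t\mathbf B}$ and $e^{t\mathbf A_0}$, respectively. We also set
$$\mathcal V(\zeta):=\|\zeta\|^2+\gamma\langle x,w\rangle+\tfrac12\gamma^2|x|^2,\qquad m(\mathrm d\zeta):=\gamma^{2d}\mathrm d\zeta,\qquad\mathcal A_R:=\{R^{-1}\le\gamma\|\zeta\|\le R\}.$$
Note that $c\|\zeta\|^2\le\mathcal V\le C\|\zeta\|^2$. The following lemmas are proved in Appendix B.

**Lemma 5.2.** *Let $g=\pm\gamma$ and $\bar\gamma:=\gamma+\sup|\ell|$. The controlled process does not explode, and*
$$(\mathbb E_\zeta\|D_t\|^2)^{1/2}\le e^{C\bar\gamma t}(\|\zeta\|+Ct),\tag{7}$$
$$\mathbb E_\zeta\sup_{s\le t}\|D_s-e^{s\mathbf B}\zeta\|^2\le C(\bar\gamma^2t^2\|\zeta\|^2+t\|\zeta\|+t^2)\quad\text{if }\bar\gamma t\le1.\tag{8}$$
*Moreover,*
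$$P_t\mathcal V\le e^{-c\gamma t}\mathcal V+C\gamma^{-2}.\tag{9}$$

**Lemma 5.3.** *We have $e^{-C\|\zeta\|/\gamma}\le Q(\zeta)\le e^{-c\|\zeta\|/\gamma}$, and $\tau<\infty$ almost surely. For $T\ge1$, the reversed process from $\zeta$ has no jump before $T/\gamma$ with probability at most $\exp(-ce^{cT}\|\zeta\|/\gamma)$.*

The next identity expresses that the jumps preserve phase-space volume.

**Lemma 5.4.** *For $g=\pm\gamma$ and Borel functions $p,\varphi\ge0$,*
$$m(p\,P^g_t\varphi)=e^{gdt}\,m(\check\varphi\,P_t^{-g}\check p).\tag{10}$$
*In particular, $\mu\le\Lambda m$ implies $\mu P_t\le\Lambda e^{\gamma dt}m$.*

The remaining lemmas give regularity at the scale $\gamma^{-1}$, uniformly in $\gamma$.

**Lemma 5.5.** *For $\alpha,\delta_0,t_0>0$ there is $\delta>0$ such that*
$$\|P^g_t(\zeta,\cdot)-P^g_t(\zeta',\cdot)\|_{\rm TV}\le\alpha$$
*whenever $g=\pm\gamma$, $\gamma\|\zeta\|\ge\delta_0$, $\gamma\|\zeta-\zeta'\|\le\delta$ and $\gamma t\ge t_0$.*

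**Lemma 5.6.** *For $\alpha>0$ and $0<t_0\le T$ there is $L$ such that*
$$P^g_t\varphi(\zeta)\le\alpha\sup\varphi+L\,m(\varphi)$$
*whenever $g=\pm\gamma$, $\varphi\ge0$, $\|\zeta\|\ge L\gamma$ and $\gamma t\in[t_0,T]$.*

**Lemma 5.7.** *For $R\ge1$ and $\delta>0$ there is $c_{R,\delta}>0$ such that*
$$\mathbb P_\zeta(\|D_{3/\gamma}-\zeta_1\|\le\delta/\gamma)\ge c_{R,\delta}$$
*whenever $g=\gamma$, $1\le\|\zeta\|\le R/\gamma$ and $\zeta_1\in\mathcal A_R$.*

### 5.3. Proof of main results

The Markov property and the compensation formula give
$$\mathbb P_\zeta(\tau\le t)=P_tQ(\zeta)=Q(\zeta)+\int_0^tP_s\mathcal KQ(\zeta)\,\mathrm ds.$$
Integrating against $m$ and using (10) and Lemma 5.3, we obtain
$$\omega_\gamma:=m(\mathcal KQ)=\gamma d\,m(Q)\in[c\gamma^{4d+1},C\gamma^{4d+1}].\tag{11}$$

Let $\varpi$ be the probability measure with $m$-density $\zeta\mapsto\mathcal KQ(\check\zeta)/\omega_\gamma$. It is the law of $(x,-w-j)$ when $(x,w,z,j)$ has law proportional to $\langle z,x\rangle_+Q(x,w)\,\mathrm d\zeta\,\mathrm d\nu$. Under that law, $(x,w)$ has second moment $O(\gamma^2)$ by Lemma 5.3. Hence
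$$\varpi(\|\zeta\|<1/(2K))\to0,\qquad\varpi(\|\zeta\|^2)\le C.\tag{12}$$

Define $\psi:=P_{2/\gamma}\mathcal KQ/\omega_\gamma$, so that $m(\psi)=e^{2d}$. By (10), (12) and Lemma 5.6, for every $\alpha>0$ and uniformly in $E$,
$$m(\psi\mathbf 1_E)=e^{2d}\,\varpi\hat P_{2/\gamma}(\check E)\le e^{2d}\big(\alpha+L_\alpha m(E)\big)+o(1).\tag{13}$$
Taking $E=\{\psi>k\}$, for which $m(E)\le e^{2d}/k$, gives
$$\lim_{k\to\infty}\limsup_{\gamma\to0}m(\psi\mathbf 1_{\{\psi>k\}})=0.\tag{14}$$

Call a family of initial laws $\mu$, indexed by $\gamma$, *regular* if $\mu\le\Lambda m$ and $\gamma^2\mu(\|\zeta\|^2)\le\Lambda$ for some $\Lambda$ independent of $\gamma$. For fixed $\varepsilon>0$, put
$$\sigma:=\inf\{t\ge0:\|D_t\|_A\le\varepsilon\gamma\},\qquad\mu_t(E):=\mathbb P_\mu(D_t\in E,\ \sigma>t).$$
By Lemma 5.3, $Q(D_\sigma)\ge1-C\varepsilon$, so
$$\mathbb P_\mu(\tau>\sigma)\le C\varepsilon.\tag{15}$$
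We always take $\varepsilon$ so small that $Q(D_\sigma)\ge1/2$.

**Proposition 5.8.** *For every regular family and every such $\varepsilon$, there is $\Lambda'$, independent of $\gamma$, such that $\mu_t\le\Lambda'm$ for all $t\ge0$.*

**Proposition 5.9.** *There are measures $\pi_\gamma\le Cm$ with $a_\gamma:=\pi_\gamma(\psi)\in[c,C]$ such that, for every regular family and every such $\varepsilon$,*
$$\lim_{T\to\infty}\limsup_{\gamma\to0}\sup_{t\ge T/\gamma}\big\|\mu_t-|\mu_t|\pi_\gamma\big\|_{\rm TV}=0.$$
*Moreover, $|\mu_{T/\gamma}|\to1$ for each fixed $T$.*

*Proof of Propositions 5.8 and 5.9.* See Appendix C.

***Proof of Theorem 3.1.*** Set $t_\gamma:=1/(a_\gamma\omega_\gamma)$. By (11), it has the stated order, and it does not depend on $b$. By Proposition 5.1, and since $\tau$ has no atoms in $(0,\infty)$, it suffices to consider $(\tau,D)$. The last assertion of the theorem follows from Lemma 5.3.

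First let $\mu$ be regular. Truncating $\psi$ by means of (14), Propositions 5.8 and 5.9 give
$$\lim_{T\to\infty}\limsup_{\gamma\to0}\sup_{t\ge T/\gamma}\big|\mu_t(\psi)-a_\gamma|\mu_t|\big|=0.\tag{16}$$
Also, $\mu_t(\psi)\le\Lambda'e^{2d}$ for all $t$. By the compensation formula,
$$\mathbb P_\mu\big(2/\gamma<\tau\le t+2/\gamma,\ \sigma>\tau-2/\gamma\big)=\omega_\gamma\int_0^t\mu_s(\psi)\,\mathrm ds.$$
The event on the left agrees with $\{\sigma\le t\}$ outside
$$\{\tau>\sigma\}\cup\{\tau\le2/\gamma\}\cup\{\sigma>t,\ \tau\le t+2/\gamma\}.$$
The last two events have probabilities $\mu P_{2/\gamma}Q$ and $\mu_tP_{2/\gamma}Q$. These are $O(m(Q))=o(1)$, uniformly in $t$.

By (15) and (16), the function $y(s):=|\mu_{st_\gamma}|$ therefore satisfies
$$\Big|1-y(s)-\int_0^sy(s')\,\mathrm ds'\Big|\le C\varepsilon+o(1),$$
uniformly for bounded $s$. Grönwall's lemma gives $|y(s)-e^{-s}|\le e^s(C\varepsilon+o(1))$. The same exceptional events show that $|\mathbb P_\mu(\tau>t)-|\mu_t||\le C\varepsilon+o(1)$. Letting $\varepsilon\to0$ yields $\mathbb P_\mu(\tau>st_\gamma)\to e^{-s}$.

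Next, if $\gamma t\to\infty$, then (9), (15) and Proposition 5.9 give
$$\mathbb P_\mu(\tau>t,\ D_t\notin\mathcal A_R)\le C\varepsilon+\pi_\gamma(\gamma\|\zeta\|<R^{-1})+CR^{-2}+o(1).$$
Since $\pi_\gamma\le Cm$ and $\varepsilon$ is arbitrary, the upper limit is at most $CR^{-2}$.

Finally, start at $\zeta_\gamma$ and fix $\alpha\in(0,1/2)$. By Lemma 5.6, the measure $P_{1/\gamma}(\zeta_\gamma,\cdot)\wedge L_\alpha m$ has mass at least $1-\alpha$. Its normalization is regular by (9). As $\gamma^{-1}=o(t_\gamma)$, the Markov property gives both conclusions up to an error $\alpha$, which is arbitrary. ∎

***Proof of Corollary 3.3.*** Proposition 5.1 and Fatou's lemma give $\mathbb E_\zeta|D_t|^p\le C_\gamma e^{-c_\gamma t}|\zeta|^p$. The preceding proof applies to every family $\zeta_\gamma\in\mathcal A_R$, so
$$\inf_{\zeta\in\mathcal A_R}P_{t_\gamma}(\zeta,\mathcal A_R)\ge e^{-1}-CR^{-2}-o(1).$$
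Iterate this bound $n$ times, take $n$-th roots, and let $n\to\infty$. This shows that $e^{-c_\gamma t_\gamma}\ge e^{-1}-CR^{-2}-o(1)$. Let $\gamma\to0$ and then $R\to\infty$. ∎

***Proof of Theorem 3.2.*** Put $r_i:=\mathbb E[f_*|Z|^i]$, so that $r(x)=r_1|x|$ and $\Sigma(x)=r_3|x|$. Set
$$k_0:=\frac{4r_1}{\pi\sqrt A},\qquad k_1:=\frac{3\pi\sqrt B}{2r_3}.$$
The first component of $e^{t\mathbf A_\gamma}\zeta$ is $e^{-\gamma t/2}$ times a sinusoid whose amplitude tends to $\|\zeta\|_A/\sqrt A$. Hence $Q(\gamma\zeta)\to e^{-k_0\|\zeta\|_A}$. By (11) and dominated convergence,
$$\gamma^{-5}\omega_\gamma\to\frac{2\pi}{k_0^2\sqrt A}.\tag{17}$$

To identify $a_\gamma$, let $\varphi(\zeta):=e^{-k_1\gamma\|\zeta\|}$. We claim that, for fixed $T$,
$$e^T\varpi\hat P_{T/\gamma}\varphi\to1.\tag{18}$$
Since $\varphi$ is invariant under $e^{t\mathbf B}$,
$$\mathcal L_{-\gamma}\varphi=\gamma w\,\partial_w\varphi+\int(zx)_+\big[\varphi(x,w-j)-\varphi+j\,\partial_w\varphi\big]\mathrm d\nu.$$
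We have $|(\mathcal L_{-\gamma}+\gamma)\varphi|\le C\gamma$ for all $\zeta\ne0$. For $\|\zeta\|\le2K$ this follows from the Lipschitz bound on $\varphi$. Elsewhere it follows from $|\partial_w^2\varphi|\le C(\gamma^2+\gamma/\|\zeta\|)\varphi$.

Write $\gamma(\sqrt Bx,w)=\rho(\cos\vartheta,\sin\vartheta)$. On each $\mathcal A_R$, Taylor's formula gives
$$(\mathcal L_{-\gamma}+\gamma)\varphi=\gamma e^{-k_1\rho}\Big[1-k_1\rho\sin^2\vartheta+\frac{3\pi}4|\cos\vartheta|\big(k_1\rho\sin^2\vartheta-\cos^2\vartheta\big)\Big]+O_R(\gamma^2).$$
The angular averages of $\sin^2\vartheta$, $|\cos\vartheta|\sin^2\vartheta$ and $|\cos\vartheta|^3$ are $1/2$, $2/(3\pi)$ and $4/(3\pi)$. The bracket therefore has average zero.

Apply Dynkin's formula to $e^{\gamma t}\varphi(D_t)$ for the reversed process, and divide $[0,T/\gamma]$ into periods of length $2\pi/\sqrt B$. Every period, including a final incomplete one, contributes $O(\gamma)$. By (8), a complete period starting in $\mathcal A_R$ contributes $o(\gamma)$, uniformly in its starting point.

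Given $\alpha>0$, by (7), (12) and Lemma 5.6 we can choose $R$ such that $\varpi\hat P_t(\mathcal A_R)\ge1-\alpha$ for $\gamma t\in[\alpha,T]$. The total contribution is then at most $C_T\alpha+o(1)$ in absolute value. As $\varpi(\varphi)\to1$, this proves (18).

Now let $\mu:=p_0\varphi\,m$, where $p_0:=k_1^2\sqrt B/(2\pi)$ is the normalizing constant. This family is regular. By (10) and (18),
$$\mu P_{T/\gamma}(\psi)=p_0e^{T+2}\varpi\hat P_{(T+2)/\gamma}\varphi\to p_0.$$
The measure $\mu P_{T/\gamma}-\mu_{T/\gamma}$ has bounded $m$-density and vanishing mass. By (14), $\mu_{T/\gamma}(\psi)\to p_0$ for every $T$. Then (16) forces $a_\gamma\to p_0$. Together with (17),
$$\kappa_\gamma\to\frac{k_1^2}{k_0^2}\sqrt{\frac BA}=\frac{9\pi^4A^{1/2}B^{3/2}}{64\,r_1^2r_3^2}.\qquad∎$$

## Appendix A. Proofs of Section 5.1

*Proof of Proposition 5.1.* Fix $T$. The function $h$ is Lipschitz and $H-h$ is bounded. Up to iteration $T/\eta$, the martingale part of (1) has variance $O(\eta+\beta^{-1})$. Doob's inequality and Grönwall's lemma give $\max_{n\le T/\eta}|\theta_n-\theta^*|\to0$ in probability.

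Let $x$ be the first component of $D_n^\eta$, and give a splitting sample the mark $(z,j):=\operatorname{sign}\langle Z,x\rangle\,(Z,SZ)$. Then
$$D^\eta_{n+1}=(I+\eta\mathbf A_\gamma)D_n^\eta-\sum_{\text{splits}}\iota j.$$
A sample splits when $Y$ falls in an interval of length $\eta|\langle Z,x\rangle|/b$ with endpoint $\langle Z,\theta_n\rangle$. By dominated convergence, the conditional probability that the batch contains exactly one split, with mark in $E$, is
$$\eta\int_E\langle z,x\rangle_+\mathrm d\nu+o(\eta).$$
This holds uniformly in $E$, in bounded $x$, and in $\theta_n$ within any shrinking neighborhood of $\theta^*$. Two or more splits have probability $O(\eta^2)$.

On paths with a bounded number of splits, $D^\eta$ is bounded, and between splits it is the Euler approximation of $e^{t\mathbf A_\gamma}$. For each $i$, multiplying the conditional probabilities therefore gives Riemann sums converging to
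$$e^{-\int_0^Tr(x_s)\mathrm ds}\prod_{l=1}^i\langle z_l,x_{t_l}\rangle_+\,\nu(\mathrm dz_l,\mathrm dj_l)\,\mathrm dt_l.$$
This is the law of the jumps of $D$ on the event that there are $i$ of them. These measures have total mass one by non-explosion. Thus the number, times and marks of the splits up to $T/\eta$ converge, jointly with $D^\eta_{\lfloor t/\eta\rfloor}$ for fixed $t\le T$.

Since $\mathbf A_\gamma$ is stable, Remark 2.1 bounds the conditional probability of any split after iteration $n$ by
$$C\eta\sum_{i\ge0}|(I+\eta\mathbf A_\gamma)^iD_n^\eta|\le C_\gamma|D_n^\eta|.$$
So $\overline{\operatorname{Lim}}_\zeta\,\mathbb P(\eta N>T)\le\mathbb E_\zeta[1\wedge C_\gamma|D_T|]$. This tends to zero as $T\to\infty$, because $\tau<\infty$ implies $D_T\to0$. ∎

## Appendix B. Proofs of Section 5.2

*Proof of Lemma 5.2.* By (6), the drift of $\|D_t\|^2$ is at most $C\bar\gamma\|D_t\|^2+C\|D_t\|$. Localization and Grönwall's lemma give non-explosion and (7). Writing (6) for $e^{-t\mathbf B}D_t$ and applying Doob's inequality and (7) gives (8). Finally,
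$$\mathcal L_\gamma\mathcal V=-\gamma\|\zeta\|^2+\operatorname{tr}\Sigma(x)\le-c\gamma\mathcal V+C/\gamma,$$
which gives (9). ∎

*Proof of Lemma 5.3.* The same Lyapunov computation, with $A$ in place of $B$ and without jumps, gives $\|e^{t\mathbf A_\gamma}\zeta\|\le Ce^{-c\gamma t}\|\zeta\|$. The flip $\zeta\mapsto\check\zeta$ conjugates $\mathbf A_{-g}$ to $-\mathbf A_g$, so $\|e^{t\mathbf A_{-\gamma}}\zeta\|\ge ce^{c\gamma t}\|\zeta\|$. Differentiation also gives
$$e^{-\gamma t}\|\zeta\|_A\le\|e^{t\mathbf A_{\pm\gamma}}\zeta\|_A\le e^{\gamma t}\|\zeta\|_A.\tag{19}$$

Along either flow, compactness gives $\int_0^1r(x_s)\,\mathrm ds\ge c\|\zeta\|$. The probability of no jump up to $t$ is $\exp(-\int_0^tr(x_s)\mathrm ds)$, and summing over unit intervals proves the bounds.

By (9) and Fatou's lemma, $\liminf_n\|D_n\|<\infty$ almost surely. On the other hand, $Q(D_n)\le\mathbb P(\tau<\infty\,|\,D_s,\,s\le n)\to\mathbf 1_{\{\tau<\infty\}}$. Hence $\tau<\infty$. ∎

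*Proof of Lemma 5.4.* Let $U^g_t\varphi(\zeta):=e^{-\int_0^tr(x_s)\mathrm ds}\varphi(e^{t\mathbf A_g}\zeta)$, where $x_s$ follows the flow. The flow has determinant $e^{-gdt}$, and the flip conjugates its inverse to $e^{t\mathbf A_{-g}}$. A change of variables gives
$$m(p\,U_t^g\varphi)=e^{gdt}m(\check\varphi\,U_t^{-g}\check p).$$
The jump rates do not depend on $w$, so translating $w$ gives $m(p\,\mathcal K\varphi)=m(\check\varphi\,\mathcal K\check p)$. Apply both identities to each term of the expansion in the number of jumps,
$$P_t^g=\sum_{i\ge0}\int_{0<t_1<\dots<t_i<t}U^g_{t_1}\mathcal KU^g_{t_2-t_1}\cdots\mathcal KU^g_{t-t_i}\,\mathrm dt_1\cdots\mathrm dt_i.\qquad∎$$

The proof of Lemma 5.5 uses two one-step constructions. The first moves the process at a small cost in entropy. The second merges two nearby copies exactly, even when $\nu$ is atomic.

**Lemma B.1.** *For $k\ge1$ there is $\rho_k$ with the following property. If $\|\zeta\|\ge\rho_k$, $\gamma\le1/\rho_k$, $g=\pm\gamma$ and $\|v\|\le k$, there is a control on $[0,1]$ with $|\ell|\le Ck/\|\zeta\|$ such that*
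$$J:=\int_0^1e^{-s\mathbf B}\iota\Sigma(x_s)\ell_s\,\mathrm ds\quad\text{satisfies}\quad\mathbb E_\zeta\|J-v\|\le1.$$
*The relative entropy of the controlled path law with respect to the uncontrolled one is at most $Ck^2/\|\zeta\|$.*

*Proof.* For $a\in\mathbb R^{2d}$ write $e^{s\mathbf B}a=(x^a_s,w^a_s)$, and define
$$\Gamma a:=\int_0^1e^{-s\mathbf B}\iota\Sigma(x_s^\zeta)w_s^a\,\mathrm ds.$$
In the inner product associated with $\|\cdot\|$, the product of $a$ and $\Gamma a$ equals
$$\int_0^1\langle w^a_s,\Sigma(x^\zeta_s)w^a_s\rangle\,\mathrm ds\ge c\int_0^1|x_s^\zeta||w_s^a|^2\,\mathrm ds\ge c\|\zeta\|\|a\|^2.$$
The last step uses compactness: for nonzero $\zeta$ and $a$, the functions $x^\zeta$ and $w^a$ are analytic and not identically zero.

Take $a:=\Gamma^{-1}v$ and $\ell_s:=w_s^a$. Since $\Sigma$ is Lipschitz, (8) gives $\mathbb E\|J-v\|\le Ck(\bar\gamma+\|\zeta\|^{-1/2})\le1$ for large $\rho_k$. By Girsanov's formula for point processes and the inequality $(1+y)\log(1+y)-y\le y^2$, the entropy is at most
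$$\mathbb E\int_0^1\langle\ell_s,\Sigma(x_s)\ell_s\rangle\,\mathrm ds\le Ck^2/\|\zeta\|.\qquad∎$$

**Lemma B.2.** *For $k\ge1$, after increasing $\rho_k$, there are $c_k,C_k>0$ with the following property. If $\|\zeta\|\ge\rho_k$, $\gamma\le1/\rho_k$, $g=\pm\gamma$ and $\|\zeta'-\zeta\|\le2k$, then uncontrolled copies from $\zeta$ and $\zeta'$ can be coupled so that*
$$\mathbb P(D_1=D_1')\ge c_k,\qquad\mathbb E\|D_1'-D_1\|\le C_k.$$

*Proof.* For a unit vector $a$, choose $s_0\in(0,1)$ with $x^a_{s_0}\ne0$, in the notation of the preceding proof. By Assumption 4, for some $c_1>0$ the set of marks $\mathcal E:=\{\langle z,x^a_{s_0}\rangle>2c_1\}$ satisfies $\int_{\mathcal E}jj^\top\mathrm d\nu\succ0$. By continuity, there is an open interval $\mathcal I\subset(0,1)$ containing $s_0$ such that
$$\langle z,x_s^\zeta\rangle\ge c_1\|\zeta\|\quad\text{on }\mathcal I\times\mathcal E\tag{20}$$
whenever $\zeta/\|\zeta\|$ is near $a$. Finitely many such neighborhoods cover the sphere, so we may regard $\mathcal I$, $\mathcal E$ and $c_1$ as fixed.

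Let $\mathcal R:=\mathcal I\times\mathcal E\times(0,1]$ and
$$\Xi(\Pi):=\sum_{(s,z,j,\lambda)\in\Pi\cap\mathcal R}e^{(1-s)\mathbf A_g}\iota j.$$
The vectors $\mathbf A_0e^{(1-s)\mathbf A_0}\iota j$, for $s\in\mathcal I$ and marks in the support of $\nu|_{\mathcal E}$, span $\mathbb R^{2d}$. Indeed, by analyticity their span contains $\mathbf A_0\iota j=(j,0)$ and $\mathbf A_0^2\iota j=(0,-Aj)$.

Thus, at $g=0$ and suitable times and marks, a sum of $2d$ terms of $\Xi$ has nonzero Jacobian with respect to the times. The inverse function theorem applies uniformly for nearby marks and small $g$. Consequently, conditionally on $\Pi$ having $2d$ points in $\mathcal R$, the law of $\Xi$ dominates a fixed multiple of Lebesgue measure on a fixed ball. Taking convolution powers, the same holds on a ball of any prescribed radius, conditionally on a sufficiently large number $n_0$ of points.

Write $\Delta:=D'-D$. Choosing $n_0$ in terms of $k$, we can couple two Poisson measures $\Pi,\Pi'$ on $\mathcal R$ so that, with probability at least $c_k'>0$, both have $n_0$ points there and
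$$\Xi(\Pi')-\Xi(\Pi)=e^{\mathbf A_g}\Delta_0.\tag{21}$$
Outside $\mathcal R$, let them agree and be independent of this construction. Drive $D$ by $\Pi$ and $D'$ by $\Pi'$.

Call a point outside $\mathcal R$ a *mismatch* if exactly one copy accepts it. Mismatches have intensity at most $C\|\Delta_s\|$. Condition on configurations in $\mathcal R$ as in (21). Before the first mismatch we have $\|\Delta_s\|\le C(k+n_0)$, so there is no mismatch on $[0,1]$ with conditional probability at least $e^{-C(k+n_0)}$.

By (8) and (20), each copy accepts all of its points in $\mathcal R$ with probability tending to one as $\rho_k\to\infty$. When all these events occur,
$$\Delta_1=e^{\mathbf A_g}\Delta_0-\Xi(\Pi')+\Xi(\Pi)=0.$$
This proves the first bound. The second follows from Grönwall's lemma, since $\mathcal R$ contains a bounded expected number of points and the mismatch intensity is at most $C\|\Delta_s\|$. ∎

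*Proof of Lemma 5.5.* We construct an uncontrolled process $D$ from $\zeta$ and a process $D'$ from $\zeta'$ on successive unit intervals. Put $\Delta:=D'-D$, assume $\sqrt\delta\le\min\{1,\delta_0/4,t_0\}$, and let
$$\bar n:=\inf\{n\in\mathbb N_0:\ \Delta_n=0,\ \text{or }\gamma\|\Delta_n\|>\sqrt\delta,\ \text{or }\gamma\|D_n\|<\delta_0/2\}.$$
From time $\bar n$ on, both processes are uncontrolled and use the same Poisson measure. For $n<\bar n$, both $D_n$ and $D_n'$ have norm at least $\delta_0/(4\gamma)$, so Lemmas B.1 and B.2 apply for small $\gamma$. The value of $k$ is chosen below, and $\mathbb E_n$ denotes conditional expectation given the past at time $n$.

If $\|\Delta_n\|\ge2k$, use a common Poisson measure and control $D'$ by Lemma B.1 with $v=-k\Delta_n/\|\Delta_n\|$. The difference jumps at a rate at most $C(\|\Delta_s\|+|\ell_s||x_s'|)$. By (6), (7) and Grönwall's lemma, $\mathbb E_n\|\Delta_s\|^2\le C\|\Delta_n\|^2$ for $s\in[n,n+1]$. Therefore
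$$e^{-\mathbf B}\Delta_{n+1}=\Delta_n+v+M'+R',$$
where the martingale increment $M'$ and the remainder $R'$ satisfy
$$\mathbb E_nM'=0,\qquad\mathbb E_n\|M'\|^2\le C\|\Delta_n\|,\qquad\mathbb E_n\|R'\|\le1+C\gamma\|\Delta_n\|\le C.$$
It follows that
$$\mathbb E_n\|\Delta_{n+1}\|\le\big((\|\Delta_n\|-k)^2+C\|\Delta_n\|\big)^{1/2}+C\le\|\Delta_n\|-k+C.$$
The last constant does not depend on $k$. Fix $k$ so that the right side is at most $\|\Delta_n\|-1$.

If $0<\|\Delta_n\|<2k$, use the coupling of Lemma B.2. In both cases,
$$\Phi_n:=\|\Delta_n\|+\frac{C_k+1}{c_k}\mathbf 1_{\{\Delta_n\ne0\}}$$
satisfies $\mathbb E_n\Phi_{n+1}\le\Phi_n-1$ on $\{n<\bar n\}$. Hence $\mathbb E\bar n+\mathbb E\Phi_{\bar n}\le2\delta/\gamma$ for small $\gamma$.

Each of the events $\{\gamma\bar n>\sqrt\delta\}$ and $\{\gamma\|\Delta_{\bar n}\|>\sqrt\delta\}$ thus has probability at most $2\sqrt\delta$. By (8), the probability that $\gamma\|D_s\|<\delta_0/2$ for some $s\le\sqrt\delta/\gamma$ is at most $C_{\delta_0}\sqrt\delta$. Consequently, $\mathbb P(D_t\ne D_t')\le C_{\delta_0}\sqrt\delta$ for $\gamma t\ge t_0$.

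Given the joint past at an integer time, the next segment of $D'$ has either the uncontrolled law or the law from Lemma B.1. By the chain rule and convexity, the relative entropy of the law of $D_t'$ with respect to $P_t^g(\zeta',\cdot)$ is at most $C_{\delta_0}\gamma\,\mathbb E\bar n\le C_{\delta_0}\delta$. Pinsker's inequality now bounds the required distance by $C_{\delta_0}\sqrt\delta$. ∎

*Proof of Lemma 5.6.* **Step 1: a function that increases in mean.** We construct a smooth $\mathcal U$ on $\mathbb R^{2d}\setminus\{0\}$ with
$$-C(1+\|\zeta\|^{-1})\le\mathcal U\le C(1+\|\zeta\|),\qquad\mathcal L_{\pm\gamma}\,\mathcal U\ge1-C\gamma(\|\zeta\|+\|\zeta\|^{-1}).\tag{22}$$
Put $\rho:=(1+\|\zeta\|^2)^{1/2}$. Then $\nabla_w^2\rho\succeq c(1+|x|^2)\rho^{-3}I_d$ and $|\nabla_w^2(\langle x,w\rangle\rho^{-2})|\le C|x|\rho^{-3}$. Moreover, $\rho$ changes by a bounded factor along a jump. Compensating the jumps and using Taylor's formula, we obtain
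$$\mathcal L_0\rho\ge\frac{c|x|(1+|x|^2)}{\rho^3},\qquad\mathcal L_0\frac{\langle x,w\rangle}{\rho^2}\ge\frac{\|\zeta\|^2-C|x|^2}{\rho^2}.$$
Where $C|x|^2>\|\zeta\|^2/2$, the first lower bound is at least $c|x|^2/\rho^2$. So, for large $C_1$, the function $\mathcal U_1:=C_1\rho+\langle x,w\rangle/\rho^2$ satisfies $\mathcal L_0\mathcal U_1\ge\|\zeta\|^2/(2\rho^2)$ everywhere.

Near the origin we use $\chi:=\langle x,w\rangle/\|\zeta\|_A^2$. It is bounded, and a jump changes it by at most $C/\|\zeta\|_A$. Hence
$$\mathcal L_0\chi\ge1-\frac{C|x|}{\|\zeta\|_A}.$$
Also,
$$\mathcal L_0\Big(\frac{-1}{\|\zeta\|_A}\Big)=\frac{r(x)}{\|\zeta\|_A}-\int\frac{\langle z,x\rangle_+}{\|(x,w-j)\|_A}\,\mathrm d\nu,$$
where the integral is zero if $x=0$. This expression is at least $-C$ everywhere. If $\|\zeta\|_A\le1/(3K)$, a jump at least doubles the norm, and the expression is at least $c|x|/\|\zeta\|_A$.

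For large $C_2$, the function $\mathcal U_2:=\chi-C_2/\|\zeta\|_A$ therefore satisfies $\mathcal L_0\mathcal U_2\ge1$ on that ball and $\mathcal L_0\mathcal U_2\ge-C$ outside it. For large $C_3$, the function $\mathcal U:=C_3\mathcal U_1+\mathcal U_2$ satisfies $\mathcal L_0\mathcal U\ge1$. Since $|\langle w,\nabla_w\mathcal U\rangle|\le C(\|\zeta\|+\|\zeta\|^{-1})$, (22) follows.

**Step 2: reaching the scale $\gamma^{-1}$.** Fix $\delta_1$, depending only on the model, such that $\mathcal L_{\pm\gamma}\mathcal U\ge1/2$ on $\{\gamma/\delta_1\le\|\zeta\|_A\le\delta_1/\gamma\}$. Let $\gamma\le\delta\le\min\{1,\delta_1/3\}$ and $\gamma/\delta\le\|\zeta\|_A<\delta/\gamma$. Let $\sigma_0$ be the exit time from $\{\gamma/\delta_1<\|\cdot\|_A<\delta/\gamma\}$.

On this set $\mathcal K|\mathcal U|$ is bounded, so Dynkin's formula applies. By (22), it gives $\mathbb E\sigma_0\le C\delta/\gamma$. Thus $\mathbb P(\gamma\sigma_0>\sqrt\delta)\le C\sqrt\delta$.

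By (19), an exit on the inner side before time $\sqrt\delta/\gamma$ requires a jump landing in $\{\|\cdot\|_A\le e\gamma/\delta_1\}$. Jumps do not change $x$, so such jumps occur at a rate at most $C\gamma$. This event also has probability at most $C\sqrt\delta$.

We conclude that, from any $\zeta$ with $\|\zeta\|_A\ge\gamma/\delta$, the process reaches $\{\gamma\|\cdot\|_A\ge\delta\}$ by time $\sqrt\delta/\gamma$ with probability at least $1-C\sqrt\delta$.

**Step 3: averaging over starting points.** Choose $\delta$ with $\sqrt\delta\le t_0/2$ and $C\sqrt\delta\le\alpha/2$. Suppose that $\gamma\|\zeta_1\|_A\ge\delta$ and $\gamma s\in[t_0/2,T]$. By Lemma 5.5, there is a ball $\mathcal B$ around $\zeta_1$, with $m(\mathcal B)>0$ independent of $\gamma$ and $\zeta_1$, such that
$$P^g_s\varphi(\zeta_1)\le\frac\alpha2\sup\varphi+\frac{m(\mathbf 1_{\mathcal B}P_s^g\varphi)}{m(\mathcal B)}\le\frac\alpha2\sup\varphi+\frac{e^{dT}m(\varphi)}{m(\mathcal B)}.$$
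The second inequality is (10). Combine this with Step 2 by the strong Markov property. ∎

*Proof of Lemma 5.7.* By (9) and Lemma 5.6, there is $R'\ge R$ such that $P_t(\zeta,\mathcal A_{R'})\ge1/2$ for $\gamma t\in[2,3]$. It thus suffices to reach the required ball from any $\zeta_0\in\mathcal A_{R'}$ at time $n:=\lfloor s_0/\gamma\rfloor$, for some fixed $s_0\in(0,1)$. We may assume $\delta\le1/(2R')$.

Since $2d\ge2$, there are points $a_0=\zeta_0,a_1,\dots,a_n=e^{-n\mathbf B}\zeta_1$ in $\mathcal A_{R'}$ with successive distances at most $k:=CR'/s_0$. On $[i,i+1]$, apply Lemma B.1 with $v=e^{i\mathbf B}(a_{i+1}-a_i)$. Switch off the control at the first index $\bar n$ at which $E_i:=e^{-i\mathbf B}D_i-a_i$ has norm greater than $\delta/\gamma$.

Before $\bar n$, each increment of $E_i$ is a martingale difference with second moment at most $CR'/\gamma$, plus a term of expected norm at most $CR'$. Hence, for small $s_0$,
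$$\mathbb E\|E_{n\wedge\bar n}\|\le C\big(\sqrt{s_0R'}+s_0R'\big)/\gamma\le\delta/(2\gamma).$$
The controlled process therefore ends in the ball with probability at least $1/2$. Its relative entropy is at most $Cnk^2R'\gamma\le C_{R,\delta}$. By the entropy inequality, the uncontrolled probability is at least $\exp(-2C_{R,\delta}-2\log2)$. ∎

## Appendix C. Proofs of Section 5.3

*Proof of Proposition 5.8.* By Lemma 5.3, we can choose $T\ge2$, depending on $\varepsilon$, with the following property. From any $\zeta$ with $\|\zeta\|_A>\varepsilon\gamma$, the reversed process jumps before time $(T-1)/\gamma$ with probability at least $1-e^{-dT}/4$.

Since $|j|\ge1/K$, this process enters $\{\|\cdot\|_A\ge1/(2K)\}$ no later than its first jump. Apply Lemma 5.6 at that entrance time, with $\alpha=e^{-dT}/4$ and $t_0=1$. For all such $\zeta$ and all $\varphi\ge0$,
$$\hat P_{T/\gamma}\varphi(\zeta)\le\tfrac12e^{-dT}\sup\varphi+L\,m(\varphi).$$

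Let $p_t$ be the $m$-density of $\mu_t$. Then $p_{t+T/\gamma}$ vanishes on $\{\|\zeta\|_A\le\varepsilon\gamma\}$. Almost everywhere else, (10) gives
$$p_{t+T/\gamma}(\zeta)\le e^{dT}\hat P_{T/\gamma}\check p_t(\check\zeta)\le\tfrac12\|p_t\|_\infty+e^{dT}L.$$
As $\|p_t\|_\infty\le e^{dT}\Lambda$ for $t\le T/\gamma$, iteration proves the claim. ∎

*Proof of Proposition 5.9.* We use the following form of Harris' theorem [15, Section 18.4]. Suppose that a Markov kernel $\tilde P$ satisfies $\tilde PV\le a_0V+b_0$, with $V\ge1$ and $a_0<1$. Suppose also that, for every $R$,
$$\|\tilde P(\zeta,\cdot)-\tilde P(\zeta',\cdot)\|_{\rm TV}\le1-c_R\quad\text{for }\zeta,\zeta'\in\{V\le R\},$$
with $c_R>0$. Then there is an invariant law $\tilde\pi$ with $\tilde\pi(V)\le b_0/(1-a_0)$ and $\|\tilde P^n(\zeta,\cdot)-\tilde\pi\|_{\rm TV}\le C'V(\zeta)\varrho^n$. The constants $C'$ and $\varrho<1$ depend only on $a_0$, $b_0$ and $(c_R)$.

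**Step 1: mixing.** Fix $\zeta_0$ with $\|\zeta_0\|=1$. Define $\tilde P(\zeta,\cdot):=P_{4/\gamma}(\zeta,\cdot)$ for $\|\zeta\|\ge1$, and $\tilde P(\zeta,\cdot):=P_{4/\gamma}(\zeta_0,\cdot)$ otherwise.

By (9), the drift condition holds for $V:=1+\gamma^2\mathcal V$. Lemma 5.5 provides a ball of radius $\delta/\gamma$, centered in $\mathcal A_1$, on which the laws $P_{1/\gamma}(\zeta,\cdot)$ are within distance $1/2$ of each other. Together with Lemma 5.7, this gives the second condition. All constants are independent of $\gamma$. Denote the invariant law by $\tilde\pi_\gamma$.

Fix $n$ and let $t=s+4n/\gamma$ with $s\ge0$. For $i\le n$, we have $\mu_sP_{4i/\gamma}\le\Lambda'e^{4dn}m$. These measures give vanishing mass to $\{\|\zeta\|<1\}$, so
$$\|\mu_sP_{4n/\gamma}-\mu_s\tilde P^n\|_{\rm TV}\to0$$
uniformly in $s$. Next, $\mu_t\le\mu_sP_{4n/\gamma}$, and since $Q(D_\sigma)\ge1/2$,
$$|\mu_s|-|\mu_t|\le2\mu_sP_{4n/\gamma}Q\le2\Lambda'e^{4dn}m(Q)\to0.$$
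As $|\mu_0|\to1$, this also proves $|\mu_{T/\gamma}|\to1$ for fixed $T$. By (9), $\mu_s(V)\le C_\Lambda$. Harris' theorem now gives
$$\limsup_{\gamma\to0}\sup_{t\ge4n/\gamma}\big\|\mu_t-|\mu_t|\tilde\pi_\gamma\big\|_{\rm TV}\le C_\Lambda\varrho^n.$$

Apply this at $t=4n/\gamma$ to one fixed regular family and one fixed $\varepsilon$, with density bound $\Lambda_0'$. Since $n$ is arbitrary, $\pi_\gamma:=\tilde\pi_\gamma\wedge\Lambda_0'm$ satisfies $\|\pi_\gamma-\tilde\pi_\gamma\|_{\rm TV}\to0$. This proves the convergence statement and the bound $a_\gamma\le\Lambda_0'e^{2d}$.

**Step 2: the lower bound on $a_\gamma$.** By (7), (12) and the identity in (13), there is a fixed $R$ such that the probability measure $e^{-2d}\psi\,m$ gives mass at least $3/4$ to $\{\gamma\|\zeta\|\le R\}$. For a small fixed $c_1>0$, it then gives mass at least $1/2$ to
$$E:=\{\gamma\|\zeta\|\le R,\ \psi\ge c_1\}.$$
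The inequality in (13) implies $m(E)\ge c$.

For a large fixed $R'$, (7) and (10) give
$$\int_{\{\gamma\|\zeta\|\le R'\}}P_{1/\gamma}(\zeta,E)\,m(\mathrm d\zeta)\ge\tfrac12m(E),\qquad m(\gamma\|\zeta\|<1/R')\le\tfrac14m(E).$$
Hence $P_{1/\gamma}(\zeta_1,E)\ge c$ for some $\zeta_1\in\mathcal A_{R'}$. By Lemma 5.5, the same bound, with a smaller constant, holds on a ball of radius $\delta/\gamma$ around $\zeta_1$.

Lemma 5.7 then gives $\tilde P(\zeta,E)\ge c_{R''}$ whenever $\gamma\|\zeta\|\le R''$. Since $\tilde\pi_\gamma(V)\le C$, we can fix $R''$ so that this set has $\tilde\pi_\gamma$-measure at least $1/2$. Invariance yields $\tilde\pi_\gamma(E)\ge c$. Therefore $a_\gamma\ge c_1\pi_\gamma(E)\ge c$ for small $\gamma$. ∎
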